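# A Short Proof of the Min-Max-Min-Max Theorem for Robust Optimization with Decision-Dependent Information Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust optimization with decision-dependent information discovery, the first-stage decisions determine which uncertain parameters are seen before recourse is taken. Vayanos, Georghiou, and Yu (2020) showed that optimizing over non-anticipative decision rules in this setting amounts to solving a min-max-min-max problem. We prove their theorem in a few lines by fixing a cost level: a feasible rule that meets the level is simply a choice, for each possible observation, of one action that meets it. The proof uses no auxiliary result and does not require optimal solutions to exist. The same viewpoint reduces the finite reformulation of the $K$-adaptability counterpart to one application of linear programming duality.

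## 1. Introduction

### 1.1. Background & Motivation

A planner often has to pay to learn an uncertain quantity, for instance by drilling a well or running a trial. Robust problems with such *decision-dependent information discovery* (DDID) admit two descriptions. In the first, the planner commits to a decision rule that uses only the observed parameters. In the second, the planner and nature move in turn. The first describes what can be implemented, while the second is better suited to algorithms.

Theorem 1 of Vayanos et al. (2020), the main result behind their solution method, asserts that the two descriptions agree. Our aim is to prove it as directly as possible.

### 1.2. Literature Review

*Decision-Dependent Information Discovery.* The decision rule model is due to Vayanos et al. (2011). The closest work to ours is Vayanos et al. (2020). Their proof transfers an optimal solution from each formulation to the other. Each direction builds a rule from inner minimizers and evaluates it by regrouping nested maxima. Paradiso et al. (2022), Omer et al. (2024), and Chen et al. (2026) study algorithms and complexity for the nested model, and Jin et al. (2024) invoke the theorem to obtain a distributionally robust analogue. We know of no other proof written for this theorem.

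*Interchangeability.* When all parameters are observed, the equivalence is the interchangeability principle, see Shapiro (2011, 2017) and, for general criteria, Šmíd (2026). One can reduce the DDID case to that principle by encoding the constraints in an extended-valued cost, maximizing out the unobserved parameters, and then exchanging an infimum with a supremum. Our argument is a level-set form of the classical selection argument behind the principle, applied without this reduction. Viewing a strategy as one action per information set goes back at least to Kuhn (1953). Treating the objective as a constraint is standard in adjustable robust optimization (Ben-Tal et al. 2004), and Chen et al. (2026) use cost thresholds to analyze the complexity of DDID. We claim a simpler proof, not a new principle.

*$K$-Adaptability.* Bertsimas and Caramanis (2010) introduced this approximation and gave an exact bilinear formulation for $K=2$. Recording one violated constraint per candidate policy is a device of Hanasusanto et al. (2015). Giving each candidate its own copy of the uncertain vector is due to Vayanos et al. (2020). Section 3 builds on all three ideas.

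### 1.3. Proposed Approach and Contributions

We ask which cost levels can be guaranteed, instead of transferring optimal solutions. This leads to the following contributions.

*(a)* We derive all three assertions of the equivalence theorem from a single observation, which handles feasibility and cost together. No nested maxima are manipulated, and there is no separate converse construction.

*(b)* The proof gives equality of the two objectives at *every* first-stage decision. It also covers unattained infima, which the original statement allows but the original argument does not treat.

*(c)* As a by-product, we recover the $K$-adaptability reformulation of Vayanos et al. (2020) for objective uncertainty without their min-max exchange lemma. The same step gives an exact bilinear reformulation for constraint uncertainty.

### 1.4. Organization of the Paper and Notation

Section 2 presents the two formulations and the theorem. Section 3 treats $K$-adaptability and is not needed for the theorem. All proofs are in the Electronic Companion.

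*Notation.* We write $\circ$ for the componentwise product, $\mathbf e$ for the all-ones vector, and $[H]_\ell$ for row $\ell$ of $H$, taken as a column. We set $\inf\emptyset=+\infty$. A solution is *optimal* if it satisfies the constraints and its objective equals the optimal value and is below $+\infty$. As in Vayanos et al. (2020), decision rules are arbitrary functions.

## 2. Two-Stage RO with Decision-Dependent Information Discovery

### 2.1. Problem Description

The uncertain vector $\xi$ lies in a non-empty bounded polyhedron $\Xi=\{\xi\in\mathbb R^{N_\xi}:A\xi\le b\}$. The planner selects $x\in\mathcal X\subseteq\mathbb R^{N_x}$ and $w\in\mathcal W\subseteq\{0,1\}^{N_\xi}$, observes $w\circ\xi$, and then takes an action $y\in\mathcal Y\subseteq\mathbb R^{N_y}$. The sets $\mathcal X$, $\mathcal W$, and $\mathcal Y$ are arbitrary.

Given matrices $C,D,Q,T,V,W,H$ of matching sizes, we abbreviate
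$$
c(y):=Cx+Dw+Qy,\qquad g(y):=Tx+Vw+Wy,
$$
leaving the dependence on $(x,w)$ implicit. Action $y$ costs $\xi^\top c(y)$ and must satisfy $g(y)\le H\xi$. We also define
$$
\Delta(w):=\{w\circ\xi:\xi\in\Xi\},\qquad \Xi(w,\delta):=\{\xi\in\Xi:w\circ\xi=w\circ\delta\}.
$$
Every observation $\delta\in\Delta(w)$ satisfies $w\circ\delta=\delta$. Its *cell* $\Xi(w,\delta)$ therefore consists of the scenarios that produce it, and the cells partition $\Xi$.

### 2.2. Decision Rule Formulation

The first formulation optimizes over rules $y(\cdot)$, whose values outside $\Xi$ play no role:
$$
\begin{array}{cl}
\text{minimize} & \displaystyle\sup_{\xi\in\Xi}\ \xi^\top c(y(\xi))\\[2mm]
\text{subject to} & x\in\mathcal X,\ w\in\mathcal W\\
& y(\xi)\in\mathcal Y,\quad g(y(\xi))\le H\xi\qquad\forall\xi\in\Xi\\
& y(\xi)=y(\xi')\qquad\forall\xi,\xi'\in\Xi:\ w\circ\xi=w\circ\xi'.
\end{array}\tag{1}
$$
The last line is the *non-anticipativity* constraint.

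### 2.3. Min-Max-Min-Max Formulation

In the second formulation, a planner who has observed $\delta$ solves
$$
\varphi(x,w,\delta):=\inf_{y\in\mathcal Y}\Big\{\sup_{\xi\in\Xi(w,\delta)}\xi^\top c(y)\ :\ g(y)\le H\xi\quad\forall\xi\in\Xi(w,\delta)\Big\}.\tag{2}
$$
The first-stage problem is then
$$
\underset{x\in\mathcal X,\ w\in\mathcal W}{\text{minimize}}\quad \Phi(x,w):=\sup_{\bar\xi\in\Xi}\varphi(x,w,\bar\xi)=\sup_{\delta\in\Delta(w)}\varphi(x,w,\delta).\tag{$\mathcal P$}
$$

The following is Theorem 1 of Vayanos et al. (2020), strengthened by its first sentence.

**Theorem 1.** *For each fixed $(x,w)\in\mathcal X\times\mathcal W$, the optimal value of Problem (1) over $y(\cdot)$ is $\Phi(x,w)$. In particular, Problems (1) and $(\mathcal P)$ have the same optimal value. Furthermore:*

*(i) Suppose that $(x,w)$ is optimal in $(\mathcal P)$ and that $y'(\delta)$ is a minimizer in (2) for each $\delta\in\Delta(w)$. Then $(x,w)$, together with the rule $y(\xi):=y'(w\circ\xi)$, is optimal in (1).*

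*(ii) If $(x,w,y(\cdot))$ is optimal in (1), then $(x,w)$ is optimal in $(\mathcal P)$.*

The proof needs only one definition.

**Definition 1.** Given $(x,w)$ and a level $\tau$, an action $y\in\mathcal Y$ is *$\tau$-safe for $\delta$* if
$$
g(y)\le H\xi\quad\text{and}\quad\xi^\top c(y)\le\tau\qquad\forall\xi\in\Xi(w,\delta).
$$

Working with levels also reaches instances where there is no minimizer to transfer.

**Example 1.** Let $\Xi=\mathcal W=\{1\}$, $\mathcal X=\{0\}$, and $\mathcal Y=\{y\in\mathbb R^2_+:y_1y_2\ge1\}$, with cost $\xi y_1$ and no further constraints. Both formulations have value $0$, but neither (1) nor (2) has a minimizer.

**Remark 1.** The proof of Theorem 1 uses neither linearity nor the shape of $\Xi$. It applies unchanged to any real-valued cost, any scenario-wise constraints, and any non-empty uncertainty set.

**Remark 2.** Apart from reading definitions, the proof only selects an element from each set in a family of non-empty sets. This step cannot be avoided, because the theorem implies it. Given non-empty sets $S_t\subseteq\mathbb R$, $t\in[0,1]$, take $\Xi=[0,1]$, $\mathcal X=\{0\}$, $\mathcal W=\{1\}$, $\mathcal Y=\{(t,s):t\in[0,1],\,s\in S_t\}$, zero cost, and the constraint $y_1=\xi$. Then $(\mathcal P)$ has value $0$, and any rule feasible in (1) selects $y_2(t)\in S_t$ for all $t$.

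## 3. $K$-Adaptability for Problems with DDID

Let $\mathcal K:=\{1,\dots,K\}$. In the $K$-adaptability counterpart $(\mathcal P_K)$, candidates $y^1,\dots,y^K\in\mathcal Y$ are selected along with $(x,w)$, and they replace $\mathcal Y$ in (2). Since there are finitely many candidates, for every real $\tau$,
$$
\text{the objective of }(\mathcal P_K)\text{ is at most }\tau\iff\text{every }\delta\in\Delta(w)\text{ has a }\tau\text{-safe candidate}.\tag{3}
$$

Conditions of this kind have dual certificates. For $p^k\in\mathbb R^{N_\xi}$, $k\in\mathcal K$, let $\mathcal M(w,\{p^k\})$ be the set of tuples $(\alpha,\beta,\{\beta^k,\gamma^k\})$ with $\alpha,\beta,\beta^k\ge0$ and $\gamma^k$ free such that
$$
\mathbf e^\top\alpha=1,\qquad A^\top\beta=\sum_{k\in\mathcal K}w\circ\gamma^k,\qquad A^\top\beta^k+w\circ\gamma^k=\alpha_kp^k\quad\forall k\in\mathcal K.
$$

**Lemma 1.** *For $p^k\in\mathbb R^{N_\xi}$ and $q^k\in\mathbb R$, $k\in\mathcal K$, the following are equivalent.*

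*(a) For every $\delta\in\Delta(w)$ there is $k\in\mathcal K$ such that $\xi^\top p^k+q^k\le0$ for all $\xi\in\Xi(w,\delta)$.*

*(b) Some tuple in $\mathcal M(w,\{p^k\})$ satisfies $b^\top\beta+\sum_{k\in\mathcal K}(b^\top\beta^k+\alpha_kq^k)\le0$.*

### 3.1. Objective Uncertainty

Suppose that the right-hand side $H\xi$ is replaced by a constant vector $h$. We then recover Theorem 2 of Vayanos et al. (2020).

**Theorem 2.** *Under objective uncertainty, $(\mathcal P_K)$ is equivalent to the bilinear program*
$$
\begin{array}{cl}
\text{minimize} & b^\top\beta+\sum_{k\in\mathcal K}b^\top\beta^k\\
\text{subject to} & x\in\mathcal X,\ w\in\mathcal W,\quad y^k\in\mathcal Y,\ \ g(y^k)\le h\quad\forall k\in\mathcal K\\
& (\alpha,\beta,\{\beta^k,\gamma^k\})\in\mathcal M(w,\{c(y^k)\}).
\end{array}\tag{4}
$$

### 3.2. Constraint Uncertainty

Now let $H$ have $L$ rows, and regard the cost bound as row $0$. For each $k\in\mathcal K$, put
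$$
(p^k_0,q^k_0):=(c(y^k),-\tau),\qquad(p^k_\ell,q^k_\ell):=(-[H]_\ell,\ g_\ell(y^k)),\quad\ell=1,\dots,L.
$$

**Theorem 3.** *Problem $(\mathcal P_K)$ is equivalent to the bilinear program that minimizes $\tau\in\mathbb R$ over $x\in\mathcal X$, $w\in\mathcal W$, and $y^1,\dots,y^K\in\mathcal Y$, subject to one copy of the system*
$$
(\alpha,\beta,\{\beta^k,\gamma^k\})\in\mathcal M(w,\{p^k_{\ell_k}\}),\qquad b^\top\beta+\sum_{k\in\mathcal K}\big(b^\top\beta^k+\alpha_kq^k_{\ell_k}\big)\le0,\tag{5}
$$
*with its own multipliers, for each $(\ell_1,\dots,\ell_K)\in\{0,\dots,L\}^K$.*

Theorem 4 of Vayanos et al. (2020) reformulates an $\epsilon$-approximation of $(\mathcal P_K)$, whereas Theorem 3 is exact. On the other hand, their program becomes mixed-binary linear when all decisions are binary, while (5) retains the continuous products $\alpha_k\tau$. We therefore claim no computational advantage.

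# E-Companion

## EC.1. Proof of the Statement in Section 2

**Proof of Theorem 1.** Fix $(x,w)$. Non-anticipativity says that the rule takes a single value on each cell. Hence, for every $\tau\in[-\infty,+\infty]$:

> $(\ast)$ A rule satisfies the constraints of (1) with objective at most $\tau$ if and only if it has the form $y(\xi)=u(w\circ\xi)$, where $u(\delta)$ is $\tau$-safe for $\delta$ for each $\delta\in\Delta(w)$.

If $\tau>\Phi(x,w)$, then every problem (2) has value below $\tau$. Every $\delta$ thus has a $\tau$-safe action, and choosing one for each $\delta$ gives such a rule. If $\tau<\Phi(x,w)$, then some problem (2) has value above $\tau$. That $\delta$ has no $\tau$-safe action, so no such rule exists. The optimal value of (1) at $(x,w)$ is therefore $\Phi(x,w)$. Taking the infimum over $(x,w)$ shows that (1) and $(\mathcal P)$ have a common optimal value $v$.

In (i), each $y'(\delta)$ attains $\varphi(x,w,\delta)\le\Phi(x,w)=v$ and so is $v$-safe. The claim follows from $(\ast)$ with $\tau=v$. In (ii), the given rule has objective $v$, so $\Phi(x,w)\le v$ and $(x,w)$ is optimal in $(\mathcal P)$. $\square$

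## EC.2. Proofs of Statements in Section 3

**Proof of Lemma 1.** Condition (a) fails exactly when some cell contains points $\xi^1,\dots,\xi^K$ with $(\xi^k)^\top p^k+q^k>0$ for all $k$. Thus (a) holds exactly when the following linear program in $(\theta,\bar\xi,\xi^1,\dots,\xi^K)$ has value at most $0$:
$$
\begin{array}{cll}
\text{maximize}&\theta\\
\text{subject to}&\theta-(\xi^k)^\top p^k\le q^k\quad\forall k&\quad[\alpha_k]\\
&A\bar\xi\le b&\quad[\beta]\\
&A\xi^k\le b\quad\forall k&\quad[\beta^k]\\
&w\circ(\xi^k-\bar\xi)=0\quad\forall k&\quad[\gamma^k].
\end{array}
$$
With the multipliers shown in brackets, the dual constraints for $\theta$, $\bar\xi$, and $\xi^k$ are the three equations defining $\mathcal M(w,\{p^k\})$. The dual objective is the left-hand side of the inequality in (b). The primal is feasible and bounded because $\Xi$ is non-empty and bounded, so the dual attains the same value. $\square$

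**Proof of Theorem 2.** A candidate that violates $g(y^k)\le h$ is never safe. If all candidates do so, the objective is $+\infty$. Otherwise, replacing each violating candidate by a copy of a non-violating one leaves the objective unchanged. We may therefore require $g(y^k)\le h$ for all $k$.

By (3) and Lemma 1 with $p^k=c(y^k)$ and $q^k=-\tau$, the objective is then at most $\tau$ exactly when some tuple in $\mathcal M(w,\{c(y^k)\})$ satisfies $b^\top\beta+\sum_kb^\top\beta^k\le\tau$. Here we used $\mathbf e^\top\alpha=1$. Minimizing $\tau$ gives (4). $\square$

**Proof of Theorem 3.** Candidate $y^k$ fails to be $\tau$-safe for $\delta$ exactly when, for some $\ell_k\in\{0,\dots,L\}$, the function $\xi^\top p^k_{\ell_k}+q^k_{\ell_k}$ is positive somewhere on $\Xi(w,\delta)$. So some $\delta$ has no $\tau$-safe candidate exactly when, for some $(\ell_1,\dots,\ell_K)$, condition (a) of Lemma 1 fails for the data $(p^k_{\ell_k},q^k_{\ell_k})$, $k\in\mathcal K$.

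By (3) and Lemma 1, the objective of $(\mathcal P_K)$ is thus at most $\tau$ exactly when all the systems (5) are solvable. Minimizing $\tau$ completes the proof. $\square$
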